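\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Hs}{\mathcal H}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\nr}{\operatorname{nr}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Truncation Saves Only a Constant Factor\\ in the Cut Rank of Shapley Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

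\begin{abstract}
The values of a game with $N$ players and its Shapley interaction indices form two tensors of the same format. Let $V$ and $I$ be their unfoldings at a cut with $m=N/2$ players on each side. Katar proved that their ranks differ by a factor of at most $m+1$ and asked for a numerical counterpart. We determine how much of this factor survives when small singular values are discarded. For ranks and inverse relative tolerances that are subexponential in $m$, the worst-case factor from values to interactions lies asymptotically between $2m/(5\pi)$ and $m/(2\pi)$. From interactions to values it is $(1+o(1))m$. The upper bound follows from a time--bandwidth theorem for integrals of matrix exponentials, which holds in relative error and without normality. A linear loss occurs even for games with tensor-train ranks $O(\log N)$. We also find the exact largest rank of either unfolding given the rank of the other. Finally, we settle whether the constants in singular-value sandwiches between $V$ and $I$ are polynomial or exponential. The best constant is $\Theta(\varphi^N/N)$ in one direction, with $\varphi$ the golden ratio. In the other it is factorial, $(2+o(1))N!/(\sqrt2\pi)^N$, and it remains $N^{N-o(N)}$ at all subexponential indices.
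\end{abstract}

\section{Introduction}\label{sec:intro}

The Shapley interaction index assigns a score to every coalition of a game~\cite{gr}. A full explanation of a prediction with $N$ features is therefore a table with $2^N$ entries, as large as the value function itself. Tensor trains (TTs) compress such tables when their unfoldings have small rank~\cite{oseledets}. In practice they are truncated, so their size depends on the number of singular values that are not negligible.

Katar~\cite{katar} compared the ranks of the standard representations of a game. The values, the Harsanyi dividends and the Banzhaf interactions have the same rank $\chi$ at each cut. The Shapley interactions do not. At a cut with $m$ players on each side, the interaction unfolding $I$ and the value unfolding $V$ satisfy
\begin{equation}\label{eq:katar}
\rank I\le(m+1)\rank V,\qquad \rank V\le(m+1)\rank I,
\end{equation}
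and each bound is attained when the rank on its right is one. The equality cases rest on the nonsingularity of Hilbert and Bernoulli--Hankel matrices, and give no estimate of singular values. Problem~3 of~\cite{katar} asks for the numerical version of~\eqref{eq:katar}, and in particular whether its constants are polynomial or exponential in $N$.

There is reason to hope for a large improvement. The interaction tensor is a one-dimensional integral of tensors of rank $\chi$, and Hilbert matrices have logarithmic numerical rank~\cite{bt}. Our main result is that truncation gains a factor between $2\pi$ and $5\pi/2$ in the first inequality of~\eqref{eq:katar}, and asymptotically nothing in the second. Write $\nr_\tau X$ for the number of singular values of $X$ above $\tau\sigma_1(X)$. If $\tau\le1/2$ and $\ln(r/\tau)=o(m)$, then
\begin{equation}\label{eq:main}
\frac{2}{5\pi}-o(1)\;\le\;\max_{\rank V\le r}\frac{\nr_\tau I}{mr}\;\le\;\frac1{2\pi}+o(1),
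\qquad
\max_{\rank I\le r}\frac{\nr_\tau V}{mr}=1+o(1).
\end{equation}

We make five contributions.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Exact ranks (Theorem~\ref{thm:exact}). If one unfolding has rank at most $r$, the largest possible rank of the other is $\sum_{j=0}^m\min(r,\binom mj)$.
\item Sandwich constants (Theorem~\ref{thm:sandwich}). We decide which pairs of singular values can be compared at all. The best constants are exponential in one direction and factorial in the other, also for the cross-cut block of $I$.
\item A time--bandwidth bound (Theorem~\ref{thm:band}, Corollary~\ref{cor:upper}). If $\nm{A_1},\nm{A_2}\le\rho$, then $\int_0^1e^{xA_1}Ye^{-xA_2}dx$ has at most about $(\rho/\pi)\rank Y$ significant singular values, however much cancellation occurs in the integral. The constant $1/\pi$ is optimal.
\item Flat interaction spectra (Theorem~\ref{thm:forward}, Proposition~\ref{prop:tt}). Explicit games of cut rank $r$ have about $2mr/(5\pi)$ leading interaction singular values that agree up to an exponentially small error. For $r$ between a multiple of $\ln N$ and $2^{N/16}$, some games of TT rank at most $r$ need TT rank $\Omega(rN)$ for their interactions, even at constant relative error.
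\item Flat value spectra (Theorem~\ref{thm:backward}). There is a game with $\rank I=1$ whose value unfolding has $m-1$ asymptotically equal leading singular values, out of a possible $m+1$.
\end{enumerate}

Earlier work is discussed in Section~\ref{sec:related}, and the tools are set up in Section~\ref{sec:setup}. Sections~\ref{sec:exact} and~\ref{sec:sandwich} concern exact ranks and sandwiches. Sections~\ref{sec:forward} and~\ref{sec:backward} prove~\eqref{eq:main}. Sections~\ref{sec:open} and~\ref{sec:discussion} give open problems and consequences. Two proofs are deferred to the Appendix.

\section{Related work}\label{sec:related}

\subsection{Interaction indices and cut ranks}
The closest work is~\cite{katar}. We take from it the bounds~\eqref{eq:katar}, the description of the Shapley transform as an average of local transforms, which extends Owen's formula~\cite{owen}, and the use of the logistic density to represent the Bernoulli numbers in the inverse transform of~\cite{gmr}. Sundararajan, Dhamdhere and Agarwal~\cite{sda} observed that Shapley interactions of majority functions become very large. That observation concerns the size of the indices and not the spectrum of an unfolding.

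\subsection{Tensor networks and quadrature}
Heidari and Rabusseau~\cite{hr} extract interactions from a tensor-network surrogate of the game. Kim and Lee~\cite{kl} give an upper bound on the TT rank of the operator that computes a different index, Faith-Shap. Mohammadi et al.~\cite{quadra} compute Shapley values of product games by quadrature, and certify that far fewer nodes than exactness requires are often enough. Theorem~\ref{thm:forward} shows that for the full interaction tensor such savings are at most a constant factor in the worst case, for quadrature and for every other low-rank method.

\subsection{Decay of singular values}
Landau and Pollak~\cite{lp} showed that signals of bandwidth $\rho$ have about $\rho/\pi$ degrees of freedom on a unit interval. This is the model for Theorem~\ref{thm:band}, and corresponds to skew-Hermitian $A_1$ and $A_2$. Our proof starts from a Sylvester equation with a right-hand side of low rank. That device is standard for separated spectra~\cite{bt}, and it appears in work on nonnormal Lyapunov equations~\cite{bes}, time-limited Gramians~\cite{kurschner} and prolate matrices~\cite{ghm}. In our application both coefficients are nilpotent, so their spectra coincide. Krylov methods approximate integrals of the same form with errors bounded in terms of $\nm Y$~\cite{kkrs}. We need errors relative to the integral, which can be factorially smaller.

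\subsection{Algebraic and analytic background}
The chain basis below comes from the action of $\mathfrak{sl}_2$ on the Boolean lattice~\cite{proctor,srinivasan}. The relation between unions of chains and Jordan blocks, which underlies Theorem~\ref{thm:exact}, is classical~\cite{gansner}. Lemma~\ref{lem:wave} is an instance of the fact that nilpotent matrices can have exponentially accurate pseudo-eigenvectors~\cite{te}. Lemma~\ref{lem:markov} is a form of an inequality of Nevai and Totik~\cite{nt}. We include a short proof that uses the Fourier correspondence between Jacobi and continuous Hahn polynomials~\cite{koelink}.

\section{Setting and notation}\label{sec:setup}

A game is any function $v:2^{[N]}\to\R$. Its dividends $d_T$ are defined by $v(S)=\sum_{T\subseteq S}d_T$. Its Shapley and Banzhaf interaction indices are~\cite{gmr}
\[
I_{\rm Sh}(T)=\sum_{U\supseteq T}\frac{d_U}{|U\setminus T|+1},\qquad I_{\rm B}(T)=\sum_{U\supseteq T}2^{-|U\setminus T|}d_U .
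\]
For a cut $[N]=L\sqcup R$, the matrices $V,D,I,B$ are the unfoldings of $v,d,I_{\rm Sh},I_{\rm B}$, with rows indexed by $T\cap L$ and columns by $T\cap R$. Any one of them can be prescribed freely and determines the game. The cut rank is $\chi=\rank V$. The cross-cut block $I^\times$ is $I$ without the row and column of the empty set. Unless stated otherwise, $|L|=|R|=m$ and $N=2m$.

Norms are Euclidean for vectors and spectral for matrices. Singular values are listed in decreasing order and continued by zeros. The symbol $\top$ is the transpose, $*$ is the conjugate transpose, and $\varphi=(1+\sqrt5)/2$.

Let $\Hs_m=(\R^2)^{\otimes m}$, with orthonormal basis $(e_T)_{T\subseteq[m]}$, and put $\partial e_T=\sum_{j\in T}e_{T\setminus\{j\}}$. Then $e^{x\partial}=K_x^{\otimes m}$ with $K_x=\bigl(\begin{smallmatrix}1&x\\0&1\end{smallmatrix}\bigr)$, and
\[
V=e^{\partial^\top}De^{\partial},\qquad B=e^{\partial/2}De^{\partial^\top/2}.
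\]
In particular $\rank D=\rank B=\chi$. Put $\Lambda=\diag(2^{-|T|})$ and $w(y)=\frac\pi2\sech^2(\pi y)$.

\begin{lemma}[Integral formulas]\label{lem:int}
For every game and every cut, $\sigma_k(V)=2^{N/2}\sigma_k(\Lambda B\Lambda)$ for all $k$, and
\begin{align}
I&=\int_0^1e^{x\partial}De^{x\partial^\top}dx=\int_{-1/2}^{1/2}e^{x\partial}Be^{x\partial^\top}dx,\label{eq:fwd}\\
B&=\int_\R e^{iy\partial}Ie^{iy\partial^\top}w(y)\,dy.\label{eq:bwd}
\end{align}
\end{lemma}
\begin{proof}
The local factor that takes $B$ to $V$ is $K_1^\top K_{-1/2}=\sqrt2\,O\diag(1,\frac12)$, where $O=2^{-1/2}\bigl(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\bigr)$ is orthogonal. This gives the first claim. Equation~\eqref{eq:fwd} follows from $\int_0^1x^jdx=1/(j+1)$. It says that $I$ is obtained from $B$ by the function $\sinh(t/2)/(t/2)$ of the nilpotent map $X\mapsto\partial X+X\partial^\top$. The reciprocal of this function is $\int e^{iyt}w(y)\,dy$ near $t=0$, which gives~\eqref{eq:bwd}.
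\end{proof}

\begin{lemma}[Chain basis~\cite{proctor,srinivasan}]\label{lem:chain}
The space $\Hs_m$ has an orthonormal basis that splits into chains. For $0\le k\le m/2$ there are $\binom mk-\binom m{k-1}$ chains of degree $n=m-2k$. Such a chain consists of vectors $c_0,\dots,c_n$, where $c_j$ is supported on sets of size $k+j$, $\partial c_0=0$, and $\partial c_j=\sqrt{j(n+1-j)}\,c_{j-1}$ for $j\ge1$.
\end{lemma}

Thus $\nm\partial\le(m+1)/2$, and there are $m-1$ chains of degree $m-2$. For a chain of degree $n$ and a real or complex polynomial $p(z)=\sum_{j\le n}a_jz^j$, set
\[
\iota(p)=\sum_ja_j\binom nj^{-1/2}c_j,\qquad \nm p_n=\nm{\iota(p)} .
\]
This is the Bombieri norm of $p$. Lemma~\ref{lem:chain} gives $\partial\iota(p)=\iota(p')$. Together with the binomial theorem and the Cauchy--Schwarz inequality, this shows that for $a\in\C$
\begin{equation}\label{eq:poly}
e^{a\partial}\iota(p)=\iota\bigl(p(\cdot+a)\bigr),\qquad
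\nm{(z+a)^n}_n=(1+|a|^2)^{n/2},\qquad
|p(a)|\le(1+|a|^2)^{n/2}\nm p_n .
\end{equation}

\begin{lemma}[Copying]\label{lem:copy}
Let $t\ge0$ and $1\le r\le2^t$. Given a game with unfoldings $V$ and $I$, there is a game with $4t$ more players on each side whose unfoldings are $J\otimes V$ and $J\otimes I$, where $J$ is an orthogonal projection of rank $r$. If $t\ge1$, the new game has mean zero and its interaction unfolding vanishes outside the cross-cut block.
\end{lemma}
\begin{proof}
The space $\Hs_4$ has two chains $s_1,s_2$ of degree zero. Their $t$-fold tensor products are $2^t$ orthonormal vectors, annihilated by $\partial$ and $\partial^\top$ and supported on sets of size $2t$. Let $J$ project onto $r$ of them, and take the dividend unfolding $J\otimes D$. The exponentials in the formulas for $V$ and $I$ fix $J$. If $t\ge1$, each of these vectors $s$ has $s_\varnothing=0$, and $\one^\top s=(e^\partial s)_\varnothing=0$.
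\end{proof}

\section{Exact ranks}\label{sec:exact}

Define $\psi_m(r)=\sum_{j=0}^m\min\bigl(r,\binom mj\bigr)$.

\begin{theorem}[Largest rank]\label{thm:exact}
For every integer $r\ge0$,
\[
\max\{\rank I:\rank V\le r\}=\max\{\rank V:\rank I\le r\}=\psi_m(r).
\]
\end{theorem}
\begin{proof}
The number of chains of degree at least $j$ is $\nu_j=\binom m{\lfloor(m-j)/2\rfloor}$. The numbers $\nu_0,\dots,\nu_m$ are a rearrangement of the $\binom mj$, so $\psi_m(r)=\sum_j\min(r,\nu_j)$. This is the total size of the $r$ longest chains, or of all chains if there are fewer than $r$.

\emph{Upper bound.} Let $\mathcal M$ be a $\partial$-invariant subspace generated by $r$ vectors. The quotient $\partial^j\mathcal M/\partial^{j+1}\mathcal M$ is spanned by the images of the generators. Its dimension equals $\dim(\partial^j\mathcal M\cap\ker\partial)$, which is at most $\dim(\partial^j\Hs_m\cap\ker\partial)=\nu_j$. Hence $\dim\mathcal M\le\psi_m(r)$. By~\eqref{eq:fwd} and~\eqref{eq:bwd}, the columns of each of $I$ and $B$ lie in the invariant subspace generated by the columns of the other.

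\emph{Attainment.} Let $X$ be the sum of $\iota(z^n)\iota(z^n)^\top$ over the $r$ longest chains, where $n$ is the degree of the chain. If $B=X$, then $I$ is block diagonal. By~\eqref{eq:poly}, each block is an invertible diagonal rescaling of the positive definite matrix $\bigl(\int_{-1/2}^{1/2}x^{2n-j-l}dx\bigr)_{0\le j,l\le n}$. So $\rank I=\psi_m(r)$. If $I=X$, the same argument applies to $B$, with the moments of $w$.
\end{proof}

For $1\le r\le m$ we have $\psi_m(r)=(m-1)r+2$. Among nonzero games, equality in~\eqref{eq:katar} requires the rank on the right to be one.

\section{Singular-value sandwiches}\label{sec:sandwich}

Let $\Gamma_m^+(\ell,k)$ and $\Gamma_m^-(\ell,k)$ be the least constants such that all games satisfy
\[
\sigma_\ell(I)\le\Gamma_m^+(\ell,k)\,\sigma_k(V),\qquad \sigma_\ell(V)\le\Gamma_m^-(\ell,k)\,\sigma_k(I).
\]
The value is $\infty$ if no constant works. Abbreviate $\Gamma_m^\pm=\Gamma_m^\pm(1,1)$.

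\begin{theorem}[Best constants]\label{thm:sandwich}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item Each of $\Gamma_m^\pm(\ell,k)$ is finite if and only if $\ell>\psi_m(k-1)$, and it is then at most $\Gamma_m^\pm$.
\item If $\ell\le2^t$ for an integer $1\le t<m/4$, then $\Gamma_m^\pm(\ell,k)\ge\Gamma^\pm_{m-4t}$ for every $k$.
\item We have
\[
\frac{\varphi^N}{N+1}\le\Gamma_m^+\le\frac{8\varphi^N}{N+1},\qquad
\Gamma_m^-=\bigl(2+O(1/N)\bigr)\frac{N!}{(\sqrt2\pi)^N}.
\]
\end{enumerate}
With $I^\times$ in place of $I$, the lower bounds in (ii) still hold, and the upper bounds in (i) hold for $\ell>\psi_m(k+1)$.
\end{theorem}
\begin{proof}
(i) If $\ell\le\psi_m(k-1)$, Theorem~\ref{thm:exact} gives games with a positive left side and a zero right side. Otherwise write $V=V'+V''$ with $\rank V'<k$ and $\nm{V''}=\sigma_k(V)$. The corresponding interaction unfoldings have $\rank I'<\ell$ and $\nm{I''}\le\Gamma_m^+\sigma_k(V)$. The other direction is symmetric.

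(ii) Apply Lemma~\ref{lem:copy} with $r=\ell$ to a game that attains $\Gamma^\pm_{m-4t}$. In both unfoldings the largest singular value now appears at least $\ell$ times. For this game $I$ and $I^\times$ have the same singular values. The upper bounds for $I^\times$ follow from (i) and the interlacing inequalities $\sigma_{k+2}(I)\le\sigma_k(I^\times)\le\sigma_k(I)$.

(iii) \emph{From values to interactions.} Put $M_x=K_xK_{-1}^\top=\bigl(\begin{smallmatrix}1-x&x\\-1&1\end{smallmatrix}\bigr)$, so that $I=\int_0^1M_x^{\otimes m}V(M_x^{\otimes m})^\top dx$. The convex function $\nm{M_x}$ equals $\varphi$ at $x=0$ and $x=1$, and equals $\sqrt2<7\varphi/8$ at $x=1/2$. Therefore
\[
\Gamma_m^+\le\int_0^1\nm{M_x}^Ndx\le2\varphi^N\int_0^{1/2}(1-x/4)^Ndx\le\frac{8\varphi^N}{N+1}.
\]
Choose unit vectors with $M_0\xi=\varphi\eta$. Then $\eta^\top M_x\xi=\varphi\,\eta^\top K_x\eta\ge\varphi(1-x)$. For $V=\xi^{\otimes m}(\xi^{\otimes m})^\top$, testing $I$ against $\eta^{\otimes m}$ on both sides gives $\nm I\ge\varphi^N/(N+1)$.

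\emph{From interactions to values.} Let $\mu_n=\int y^nw(y)\,dy$. From $1-2e^{-2\pi|y|}\le w(y)e^{2\pi|y|}/(2\pi)\le1$ we obtain, for even $n$,
\[
(1-2^{-n})\frac{2\,n!}{(2\pi)^n}\le\mu_n\le\frac{2\,n!}{(2\pi)^n}.
\]
For $I=e_Le_R^\top$, equation~\eqref{eq:bwd} gives $|B_{\varnothing,\varnothing}|=\mu_N$, so $\Gamma_m^-\ge2^m\mu_N$ by Lemma~\ref{lem:int}. Conversely, $\Lambda e^{iy\partial}=\bigl(\begin{smallmatrix}1&iy\\0&1/2\end{smallmatrix}\bigr)^{\otimes m}$ has squared norm at most $(y^2+5/4)^m$. Hence
\[
\Gamma_m^-\le2^m\sum_{j=0}^m\binom mj\Bigl(\frac54\Bigr)^j\mu_{N-2j}
\le\frac{2\,N!}{(\sqrt2\pi)^N}\sum_{j=0}^m\frac{(5\pi^2/2)^j}{j!\,\prod_{l=0}^{j-1}(N-2l-1)} .
\]
The last sum is at most $1+e^{5\pi^2/2}/(N-1)$.
\end{proof}

Whenever $\ln\ell=o(N)$ and the constants are finite, they are thus $\varphi^{N-o(N)}$ and $N^{N-o(N)}$. Of the two alternatives in~\cite[Problem~3]{katar}, exponential growth is correct in one direction, and neither is correct in the other.

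\section{Numerical rank of the interaction unfolding}\label{sec:forward}

\subsection{A time--bandwidth bound}

Approximating the integrand of~\eqref{eq:fwd} gives errors relative to the integrand, which can be far larger than $I$. For example, let $p$ be the Bernoulli polynomial of even degree $m$ and let $D=\iota(p)e_\varnothing^\top$. Then $I=\iota(z^m)e_\varnothing^\top$ has norm one, while $\nm D\ge|p(0)|$ grows factorially. The next proof avoids the integrand. It uses only a boundary term, whose size is controlled by the integral.

\begin{theorem}[Relative time--bandwidth bound]\label{thm:band}
Let $A_1,A_2$ be complex square matrices of norm at most $\rho>0$, let $Y$ have rank at most $r\ge1$, and put
\[
X=\int_0^1e^{xA_1}Ye^{-xA_2}\,dx .
\]
For $0<\delta\le1$ and integers $n\ge0$ and $k\ge r\bigl((1+\delta)\rho/\pi+n+1\bigr)$,
\[
\sigma_{k+1}(X)\le12\,r^2\delta^{-2}(1+\delta)^{-n}\,\sigma_1(X).
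\]
\end{theorem}
\begin{proof}
Put $s=(1+\delta)\rho$. Write $Y=FG$, where $F$ has $r$ columns and $G$ has $r$ rows.

\emph{Step 1: the boundary term.} Integrating the derivative of the integrand gives
\[
A_1X-XA_2=PQ,\qquad P=\begin{pmatrix}e^{A_1}F&-F\end{pmatrix},\quad Q=\begin{pmatrix}Ge^{-A_2}\\G\end{pmatrix}.
\]
So $\nm{PQ}\le2\rho\nm X$, although $P$ and $Q$ may be large. Fix $\epsilon>0$ and let $S=(QQ^*+\theta)^{1/2}$ with $\theta>0$. Since $\nm{PS}^2\le\nm{PQ}^2+\theta\nm P^2$, a small $\theta$ gives
\begin{equation}\label{eq:balance}
\nm{S^{-1}Q}\le1,\qquad\nm{PS}\le2\rho\nm X+\epsilon .
\end{equation}

\emph{Step 2: a random boundary condition.} Let $\Omega$ be an $r\times2r$ matrix of independent standard complex Gaussians. Split $\Omega S^{-1}=(E_1\ \ E_0)$ into square blocks, and set
\[
\mathcal E=\ker(E_1\ \ E_0),\qquad \mathcal N_z=\{(e^{-z}c,c):c\in\C^r\},\qquad E(z)=e^{-z}E_1+E_0 .
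\]
The pair $(E_1,E_0)$ has a density. Almost surely, then, the polynomial $\det(\zeta E_1+E_0)$ has $r$ distinct nonzero roots. Almost surely none of them lies on the curve $\{e^{-z}:|z|=s\}$. This follows from Fubini's theorem, because multiplying $E_1$ by a complex scalar divides the roots by that scalar and the curve has zero area. Consequently the zeros of $\det E(z)$ are simple, avoid the circle $|z|=s$, and form $r$ progressions with step $2\pi i$. At most $r(s/\pi+1)$ of them lie inside the circle.

When $E(z)$ is invertible, let $\Pi_z$ be the projection onto $\mathcal E$ along $\mathcal N_z$. Then $S^{-1}\Pi_zS$ projects onto $\ker\Omega$ along $S^{-1}\mathcal N_z$. Fix $z$, and choose an orthonormal basis whose first $r$ vectors span $S^{-1}\mathcal N_z$. In this basis $\Omega=(\Omega_1\ \ \Omega_2)$ is again standard Gaussian, and the projection is $(a,b)\mapsto(-\Omega_1^{-1}\Omega_2b,b)$. By Cramer's rule, after conditioning on the $r-1$ columns shared by the two determinants, each entry of $\Omega_1^{-1}\Omega_2$ is a ratio of two independent standard complex Gaussians. Its mean modulus is $(\sqrt\pi/2)\sqrt\pi=\pi/2$. Thus
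\[
\mathbb E\,\nm{S^{-1}\Pi_zS}\le1+\pi r^2/2<3r^2 .
\]
We can therefore fix $\Omega$ so that the almost sure properties hold and the average of $\nm{S^{-1}\Pi_zS}$ over $|z|=s$ is at most $3r^2$.

\emph{Step 3: the poles.} Consider the matrix boundary value problem
\[
u'(x)+zu(x)=Ge^{-xA_2},\qquad E_1u(1)+E_0u(0)=0 .
\]
When $E(z)$ is invertible, its unique solution is
\[
u_z(x)=g_z(x)-e^{-zx}E(z)^{-1}E_1g_z(1),\qquad g_z(x)=\int_0^xe^{-z(x-y)}Ge^{-yA_2}dy .
\]
The function $g_z$ is entire in $z$. At a simple zero of $\det E$, the residue of $E^{-1}$ is a multiple of the adjugate of a singular matrix, and has rank at most one. Hence $H(z)=\int_0^1e^{xA_1}Fu_z(x)\,dx$ is meromorphic with residues of rank at most one, and
\[
X_0=\frac1{2\pi i}\oint_{|z|=s}H(z)\,dz\qquad\text{satisfies}\qquad\rank X_0\le r(s/\pi+1).
\]

For $|z|=s$ we can also write $u_z(x)=Ge^{-xA_2}(z-A_2)^{-1}+e^{-zx}c$ for some matrix $c$. The stacked boundary values $\bigl(\begin{smallmatrix}u_z(1)\\u_z(0)\end{smallmatrix}\bigr)$ have columns in $\mathcal E$, and differ from $Q(z-A_2)^{-1}$ by columns in $\mathcal N_z$. So they equal $\Pi_zQ(z-A_2)^{-1}$. Integration by parts now gives
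\[
X=\int_0^1e^{xA_1}F(u_z'+zu_z)\,dx=P\,\Pi_zQ(z-A_2)^{-1}+(z-A_1)H(z).
\]
Multiply by $(z-A_1)^{-1}$ and integrate over the circle, which encloses the spectrum of $A_1$:
\begin{equation}\label{eq:contour}
X=X_0+\frac1{2\pi i}\oint_{|z|=s}(z-A_1)^{-1}P\,\Pi_zQ\,(z-A_2)^{-1}dz .
\end{equation}

\emph{Step 4: the remainder.} Substitute $(z-A_1)^{-1}=\sum_{j<n}z^{-j-1}A_1^j+z^{-n}A_1^n(z-A_1)^{-1}$ in~\eqref{eq:contour}. The finite sum contributes a matrix $X_1$ with columns in $\sum_{j<n}A_1^jP\mathcal E$, so $\rank X_1\le rn$. In the other term write $P\Pi_zQ=(PS)(S^{-1}\Pi_zS)(S^{-1}Q)$. Both resolvents have norm at most $1/(\delta\rho)$ on the circle. By~\eqref{eq:balance} and Step~2,
\[
\nm{X-X_0-X_1}\le s\,(1+\delta)^{-n}(\delta\rho)^{-2}\,3r^2\,(2\rho\nm X+\epsilon).
\]
Since $\rank(X_0+X_1)\le k$ and $s\le2\rho$, the claim follows on letting $\epsilon\to0$.
\end{proof}

\begin{remark}[Sharpness]
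Take $A_1=A_2=\diag(2\pi ij)_{|j|\le\rho/(2\pi)}$ and $Y=\one\one^\top$. Then $X$ is an identity matrix of order at least $\rho/\pi-1$. Direct sums show that the leading term $r\rho/\pi$ is optimal for every $r$.
\end{remark}

\begin{corollary}\label{cor:upper}
Let $L|R$ be any cut and $M=\max(|L|,|R|)$. For every nonzero game and $0<\tau<1$,
\[
\nr_\tau I\le\chi\Bigl(\frac M{2\pi}+10\sqrt{M\ln(3M\chi/\tau)}\Bigr).
\]
\end{corollary}
\begin{proof}
Put $\lambda=\ln(3M\chi/\tau)>1$. If $\lambda>M$, use $\rank I\le(M+1)\chi$, which follows from~\eqref{eq:fwd} and $\partial^{M+1}=0$. Otherwise apply Theorem~\ref{thm:band} with $A_1=\partial$, $A_2=-\partial^\top$, $Y=D$, $\rho=(M+1)/2$, $\delta=\sqrt{\lambda/M}$ and $n=\lceil6\sqrt{M\lambda}\rceil$. Since $\ln(1+\delta)\ge\delta/2$, the coefficient of $\sigma_1(I)$ is at most $12\chi^2Me^{-3\lambda}\le\tau$. The least admissible $k$ is at most $\chi\bigl((1+\delta)(M+1)/(2\pi)+6\sqrt{M\lambda}+3\bigr)$, which is below the stated bound.
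\end{proof}

\subsection{Games with flat interaction spectra}

The only eigenvalue of $\partial$ is zero, and Corollary~\ref{cor:upper} ignores this. Nilpotency turns out to be of little help. The operator $\partial$ imitates a diagonal matrix over four fifths of the frequency range that its norm allows.

\begin{lemma}[Approximate waves]\label{lem:wave}
For $n\ge1$ and $0\le\omega\le2n/5$ there is a complex polynomial $p$ of degree at most $n$ with $\nm p_n=1$ and
\[
\nm{p(\cdot+x)-e^{i\omega x}p}_n\le n\,(0.993)^n\qquad(-\tfrac12\le x\le\tfrac12).
\]
\end{lemma}
\begin{proof}
We normalize $p(z)=\sum_{j=0}^n\omega^j(0.7+iz)^j/j!$. A Poisson variable with mean $1.2\omega\le n/2$ is at most $n$ with probability at least $1/2$, by Markov's inequality. Hence $p(-i/2)\ge\frac12e^{1.2\omega}$, and~\eqref{eq:poly} gives
\[
\nm p_n\ge\tfrac12e^{1.2\omega}(1.25)^{-n/2}.
\]
Put $h=p'-i\omega p=-i\omega^{n+1}(0.7+iz)^n/n!$. Then
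\[
p(\cdot+x)-e^{i\omega x}p=\int_0^xe^{i\omega(x-y)}h(\cdot+y)\,dy .
\]
For real $|y|\le\frac12$, equation~\eqref{eq:poly} gives $\nm{h(\cdot+y)}_n\le\omega^{n+1}(1.74)^{n/2}/n!$. With $u=\omega/n$ and $n!\ge(n/e)^n$, the relative error is at most $\omega\bigl(ue^{1-1.2u}\sqrt{2.175}\bigr)^n$. The base increases on $[0,0.4]$, and at $u=0.4$ it is less than $0.4\cdot1.6821\cdot1.4748<0.993$.
\end{proof}

Say that a complex unit vector $h$ has \emph{frequency $\omega\in\R$ with error $\epsilon$} if $\nm{e^{x\partial}h-e^{i\omega x}h}\le\epsilon$ for $-\frac12\le x\le\frac12$. Its conjugate then has frequency $-\omega$ with the same error.

\begin{lemma}\label{lem:flat}
Let $h_1,\dots,h_K$ be orthonormal, with frequencies $\omega_1,\dots,\omega_K$ and error $\epsilon$. Suppose that the frequencies are distinct and congruent modulo $2\pi$, and that $f=\sum_jh_j$ is real. Then the game with $B=ff^\top$ satisfies $\bigl|\sigma_j(I)^{1/2}-\one[j\le K]\bigr|\le K\epsilon$ for all $j$.
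\end{lemma}
\begin{proof}
Define $\mathcal Fu=\int_{-1/2}^{1/2}u(x)e^{x\partial}f\,dx$ on $L^2[-\frac12,\frac12]$. Since $f$ is real, \eqref{eq:fwd} reads $I=\mathcal F\mathcal F^*$. Replacing $e^{x\partial}f$ by $\sum_je^{i\omega_jx}h_j$ changes $\mathcal F$ by at most $K\epsilon$ in norm. The resulting operator is a partial isometry of rank $K$, because the functions $e^{i\omega_jx}$ are orthonormal. Singular values move by at most the norm of a perturbation.
\end{proof}

\begin{theorem}[Flat interaction spectrum]\label{thm:forward}
Let $t\ge0$, $1\le r\le2^t$, $n=m-4t-2\ge16$ and $K=2\lfloor n/(5\pi)\rfloor$. There is a game with $\chi=r$ and
\[
\bigl|\sigma_j(I)^{1/2}-\one[j\le rK]\bigr|\le n^2(0.993)^n\qquad\text{for all }j.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:copy} we may assume $t=0$ and $r=1$. There are $n+1\ge K$ chains of degree $n$. Assign two of them, with embeddings $\iota_j$ and $\iota_j'$, to each $j=1,\dots,K/2$, using no chain twice. Let $p_j$ be the polynomial of Lemma~\ref{lem:wave} for $\omega=2\pi j\le2n/5$, and put
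\[
h_j=2^{-1/2}\bigl(\iota_j(p_j)+i\,\iota_j'(p_j)\bigr).
\]
This unit vector has frequency $2\pi j$ with error $n(0.993)^n$. Also $h_j^\top h_j=0$, so $h_j$ is orthogonal to $\bar h_j$. Apply Lemma~\ref{lem:flat} to the $K$ vectors $h_j,\bar h_j$.
\end{proof}

Theorem~\ref{thm:forward} controls the rank of the game at one cut. Building the waves from short blocks controls all contiguous cuts. The proof is in Appendix~\ref{app:tt}.

\begin{proposition}[Tensor trains]\label{prop:tt}
There is a constant $C$ such that the following holds for large $m$ and every integer $r$ with $C\ln m\le r\le2^{m/8}$. There is a game with all TT ranks at most $r$ for which every TT that approximates the interaction tensor, in the same player order and with squared relative Frobenius error at most $\varepsilon$, has middle rank at least $(1-\varepsilon-O(1/N))\,rN/1280$.
\end{proposition}

\begin{remark}[Unbalanced cuts]\label{rem:unbalanced}
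The maximum in Corollary~\ref{cor:upper} cannot be replaced by the minimum. Fix $|L|=a$ and let $|R|=n+2\to\infty$. On $L$ take $f=\iota(z^a)$, so that $e^{x\partial}f=\sum_j\binom aj^{1/2}x^{a-j}c_j$. Let $p_0,\dots,p_a$ be the polynomials of degree at most $a$ that are dual to these coordinates in $L^2[0,1]$. On $R$ take $g=\sum_j\iota_j(p_j)$, with distinct chains of degree $n$. Then $e^{x\partial}g=\sum_jp_j(x)\iota_j(1)+O_a(n^{-1/2})$ on $[0,1]$. For $D=fg^\top$, all $a+1$ nonzero singular values of $I$ tend to one.
\end{remark}

\section{Numerical rank of the value unfolding}\label{sec:backward}

The inverse transform~\eqref{eq:bwd} integrates over the whole line. Polynomials can oscillate slowly there, as the next inequality shows. It is proved in Appendix~\ref{app:markov}.

\begin{lemma}[cf.~\cite{nt}]\label{lem:markov}
There is a constant $C$ such that $\nm{q'}_{L^2(w)}\le C\ln(n+2)\nm q_{L^2(w)}$ for every polynomial $q$ of degree at most $n$.
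\end{lemma}

\begin{theorem}[Flat value spectrum]\label{thm:backward}
Let $t\ge0$ and $1\le r\le2^t$, and let $n=m-4t-2$ be sufficiently large. There is a game with $\rank I=r$, $\chi=r(n+1)$ and
\[
\sigma_\chi(V)\ge\Bigl(1-O\Bigl(\frac{\ln^2n}n\Bigr)\Bigr)\sigma_1(V).
\]
\end{theorem}
\begin{proof}
Again we may assume $t=0$ and $r=1$. Let $q=(q_0,\dots,q_n)^\top$ be the real orthonormal polynomials for $w$. Write $q'=\Delta q$ with a real matrix $\Delta$. Lemma~\ref{lem:markov} gives $\nm\Delta=O(\ln n)$. Since $w$ is even, $q_j$ has the parity of $j$, so $p_j(z)=i^jq_j(-iz)$ has real coefficients. Let $\iota_0,\dots,\iota_n$ be the embeddings of the $n+1$ chains of degree $n$, and define the game by
\[
I=ff^\top,\qquad f=\sum_{j=0}^n\iota_j(p_j).
\]
The vector $c_l$ of each of these chains is supported on sets of size $l+1$. By~\eqref{eq:poly}, the coordinate of $2\Lambda e^{iy\partial}f$ on $c_l$ in chain $j$ is
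\[
a_l\,i^{j-l}q_j^{(l)}(y),\qquad a_l=\frac{2^{-l}}{l!}\binom nl^{-1/2}.
\]
Hence $2\Lambda e^{iy\partial}f=Uq(y)$, where in these coordinates $U$ is the vertical stack of the blocks $a_li^{-l}\diag(i^j)\Delta^l$ for $0\le l\le n$. Equation~\eqref{eq:bwd} and the orthonormality of the $q_j$ give $4\Lambda B\Lambda=UU^\top$. Moreover
\[
U^*U=\mathrm{Id}+\sum_{l=1}^na_l^2(\Delta^l)^\top\Delta^l,\qquad
a_l^{-2}=4^l\prod_{k=1}^lk(n+1-k)\ge(4n)^l .
\]
Put $\theta=\nm\Delta^2/(4n)=O(\ln^2n/n)$, which is less than one for large $n$. The eigenvalues of $U^*U$ lie in $[1,(1-\theta)^{-1}]$. Write $U=W\Sigma$ with $W^*W=\mathrm{Id}$ and $\Sigma=(U^*U)^{1/2}$. The nonzero singular values of $UU^\top=W\Sigma\Sigma^\top W^\top$ are the $n+1$ singular values of $\Sigma\Sigma^\top$, and these also lie in $[1,(1-\theta)^{-1}]$. By Lemma~\ref{lem:int}, the singular values of $V$ are a common multiple of them.
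\end{proof}

For a nonzero matrix $X$, let $S^{(\alpha)}(X)$ be the R\'enyi entropy of the probabilities $\sigma_j(X)^2/\nm X_F^2$. Let $\bar V$ be the unfolding of $v$ minus its mean, as in~\cite{katar}.

\begin{corollary}[Worst-case ranks and entropies]\label{cor:main}
Let $m\to\infty$ and $r\ge1$ with $\ln r=o(m)$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item If $\tau\le1/2$ and $\ln(1/\tau)=o(m)$, then~\eqref{eq:main} holds.
\item For fixed $\alpha\in(0,\infty]$,
\[
\ln\frac{2mr}{5\pi}-o(1)\le\sup_{\chi\le r}S^{(\alpha)}(I)\le\ln\frac{mr}{2\pi}+o(1),\qquad
\sup_{\rank I\le r}S^{(\alpha)}(\bar V)=\ln(mr)+o(1).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For the lower bounds use Theorems~\ref{thm:forward} and~\ref{thm:backward} with $t=1+\lceil\log_2r\rceil=o(m)$. These games have mean zero, and $S^{(\alpha)}\ge S^{(\infty)}$. The upper bounds in (a) are Corollary~\ref{cor:upper} and~\eqref{eq:katar}. In (b) we have $\rank\bar V\le(m+1)r+1$. For $I$ it suffices to treat $\alpha<1$, by monotonicity in $\alpha$. Take $\tau=(mr)^{-1/\alpha}$. By concavity, the sum of the $\alpha$-th powers of the probabilities is at most $(\nr_\tau I)^{1-\alpha}+(m+1)r\tau^{2\alpha}$. The second term tends to zero, and (a) bounds the first.
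\end{proof}

\section{Open problems}\label{sec:open}

\begin{problem}[The forward constant]
Does the first maximum in~\eqref{eq:main} converge, and to which number between $2/(5\pi)\approx0.127$ and $1/(2\pi)\approx0.159$? Theorem~\ref{thm:band} is sharp for general matrices, so a better upper bound must use more about $\partial$ than its norm. In view of Remark~\ref{rem:unbalanced}, how does the answer depend on $|R|/|L|$?
\end{problem}

\begin{problem}[Bounded TT ranks]
Proposition~\ref{prop:tt} needs $r\ge C\ln m$. Is there a family of games with bounded TT ranks whose interaction tensors need TT rank $\Omega(N)$ at a fixed relative error?
\end{problem}

\section{Discussion}\label{sec:discussion}

\subsection{Which tensor to compress}
A game of TT rank $r$ has an exact interaction TT of rank $O(rN)$~\cite{katar}. Proposition~\ref{prop:tt} shows that this order is optimal even for crude approximation. A quadrature rule with $q$ nodes applied to~\eqref{eq:fwd} produces rank at most $q\chi$. On the games of Theorem~\ref{thm:forward} it therefore needs $\Omega(N)$ nodes, even if the nodes and weights depend on the game. By Theorem~\ref{thm:sandwich}, an error in the interaction tensor can also be amplified factorially when values are reconstructed. Both facts favour storing the value or Banzhaf tensor and computing Shapley interactions on demand.

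\subsection{Limitations}
The forward factor is determined only to within $5/4$, and the extremal results concern balanced cuts. The estimates behind~\eqref{eq:main} become effective only for large $m$, because of the rate $0.993$ in Lemma~\ref{lem:wave} and the square-root term in Corollary~\ref{cor:upper}. The examples have dividends of both signs and interactions of high order, and all indices are weighted equally in the norm. They do not predict the ranks of games that come from trained models.

\appendix
\section{Proofs}

\subsection{Proposition~\ref{prop:tt}}\label{app:tt}

Let $b=\lceil500\ln m\rceil$, so that $b(0.993)^b\le m^{-3}$ for large $m$. Choose $C$ so that $r\ge2(b+1)$. Choose integers $d$ and $t$ with $m/40<2^d\le m/20$ and $r/16<2^t\le r/8$. Then $4t\le m/2$.

\emph{The waves.} For $0\le j<d$ put $k_j=\lceil5\pi2^j/(2b)\rceil$. Lemma~\ref{lem:wave}, applied in the chain of degree $b$ of $\Hs_b$, gives a unit vector $g_j$ of frequency $\pi2^j/k_j$ with error $m^{-3}$. This chain consists of symmetric tensors, so every unfolding of $g_j$ has rank at most $b+1$. With $s_1,s_2\in\Hs_4$ as in Lemma~\ref{lem:copy}, define
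\[
h_j=2^{-1/2}(s_1+is_2)\otimes g_j^{\otimes k_j},\qquad f=\bigotimes_{j<d}(h_j+\bar h_j).
\]
The vector $f$ is real and has TT ranks at most $2(b+1)$. It uses at most $d(b+4)+8\cdot2^d\le m/2$ players. Pad it to $m-4t$ players with factors $e_\varnothing$, which $\partial$ annihilates.

The first factor of $h_j$ makes it orthogonal to $\bar h_j$. So $f$ is a sum of $2^d$ orthonormal vectors. Their frequencies $\sum_j\pm\pi2^j$ are distinct odd multiples of $\pi$, and their errors are at most $(1+m^{-3})^m-1\le2m^{-2}$. Apply Lemma~\ref{lem:flat}, and then Lemma~\ref{lem:copy} with $J=(s_1s_1^\top+s_2s_2^\top)^{\otimes t}$. The resulting game has $B=J\otimes ff^\top$ and
\[
\bigl|\sigma_j(I)^{1/2}-\one[j\le K]\bigr|\le\frac1{10m},\qquad K=2^{d+t}>\frac{rN}{1280}.
\]
By~\eqref{eq:katar}, $\rank I\le(m+1)2^t\le80K$. Hence $\nm I_F^2=(1+O(1/m))K$ and $\sigma_1(I)^2=1+O(1/m)$. By the Eckart--Young theorem, a matrix within squared relative Frobenius error $\varepsilon$ of $I$ has rank at least $(1-\varepsilon-O(1/m))K$.

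\emph{The TT ranks of the game.} List first the players of the left copy of $f$, then the four-player blocks $1,\dots,t$ of $L$, then the blocks $t,\dots,1$ of $R$, and last the players of the right copy of $f$. A cut inside a copy of $f$ has rank at most $2(b+1)\le r$. At any other cut, each eight-player factor $s_1s_1^\top+s_2s_2^\top$ contributes rank at most two, except for at most one factor that contributes at most $16$. The rank is then at most $8\cdot2^t\le r$. These are the ranks of the Banzhaf tensor. The value tensor has the same ranks, since the two differ by an invertible map on each player.\qed

\subsection{Lemma~\ref{lem:markov}}\label{app:markov}

Put $g(y)=q(y)\sech(\pi y)$. Then $q'(y)\sech(\pi y)=g'(y)+\pi\tanh(\pi y)g(y)$. It is therefore enough to show that $\nm{g'}=O(\ln(n+2))\nm g$ in $L^2(\R)$.

The Fourier transform of $\sech(\pi y)$ is $\sech(\xi/2)$. Put $u=\tanh(\xi/2)$. For a polynomial $P$,
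\[
\frac d{d\xi}\bigl(P(u)\sech(\xi/2)\bigr)=\tfrac12\bigl((1-u^2)P'(u)-uP(u)\bigr)\sech(\xi/2).
\]
So the Fourier transform of $g$ is $P(u)\sech(\xi/2)$ for a complex polynomial $P$ of degree at most $n$. Normalize $\int_{-1}^1|P|^2du=1$. Since $du=\frac12\sech^2(\xi/2)\,d\xi$, Plancherel's theorem gives
\[
\nm{g'}^2/\nm g^2=\int_{-1}^1\xi(u)^2|P(u)|^2du .
\]
Expansion in Legendre polynomials and the Cauchy--Schwarz inequality give $|P|^2\le(n+1)^2/2$ on $[-1,1]$. Split the integral at $|\xi|=\xi_0=2\ln(n+1)$, and use $du\le2e^{-|\xi|}d\xi$ on the outer part. The integral is at most
\[
\xi_0^2+2(n+1)^2\int_{\xi_0}^\infty\xi^2e^{-\xi}d\xi=3\xi_0^2+4\xi_0+4,
\]
which is $O(\ln^2(n+2))$.\qed

\end{document}
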